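# The Size of the Set of Sharp Efficient Solutions for Vector Equilibrium Problems on Banach Spaces

Claude

*Autonomous unpublished manuscript*

Vector equilibrium problems with $m\ge 2$ criteria on an arbitrary Banach space are considered. Suppose that the problem is convex and that its positive linear scalarizations are quasimonotone. Then every set of diameter $D$ consisting of sharp efficient solutions with condition number at most $\kappa$ is shown to lie in a single image of $[0,1]^{m-1}$ under a map with Lipschitz constant $c_m\kappa D$, where $c_m$ depends only on $m$. The linear growth in $\kappa$ is optimal in every infinite-dimensional Banach space. The proof rests on a strong Fermat rule with one multiplier, valid for convex problems modulo a subspace of dimension at most $m-1$. As an application, the sharp efficient solutions of a monotone vector variational inequality on a convex set lie in countably many Lipschitz images of $[0,1]^{m-1}$. In a separable space, monotonicity can be omitted from the last statement if and only if the dual is separable.

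## 1. Introduction

Throughout, $X$ is a real Banach space and $Y$ is a normed space of finite dimension $m$, the number of criteria. We fix a closed convex pointed cone $C\neq\{0\}$ in $Y$, with positive dual cone $C^+$, a set $S\subset X$ with at least two points, and a bifunction $F:S\times S\to Y$ with $F(x,x)=0$ for all $x\in S$. The vector equilibrium problem (VEP) is to

$$\text{find } \hat x\in S \text{ such that } F(\hat x,y)\notin -C\setminus\{0\}\quad \forall y\in S. \tag{1}$$

The choice $F(x,y)=f(y)-f(x)$ gives the vector optimization problem (VOP). The choice $F(x,y)=\langle T(x),y-x\rangle$, with $T:S\to\mathbb L(X,Y)$, gives the vector variational inequality (VVI). Li, Wang, Xu, and Wang [1] introduced the following notion, which we write in terms of the distance function $d$.

**Definition 1.** A point $\hat x\in S$ is a *local sharp efficient solution* of (VEP) if there are $\eta>0$ and a neighborhood $U$ of $\hat x$ such that

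$$d(F(\hat x,y),-C)\ge \eta\|y-\hat x\|\quad \forall y\in S\cap U. \tag{2}$$

It is a *sharp efficient solution* if one can take $U=X$. The set of local sharp efficient solutions is denoted by $\mathrm{Sh}$.

A scalar monotone problem has at most one sharp solution, and [1, Remark 2] points to an isolation property in the vector case as well. However, sharp efficient solutions need not be isolated from one another. For

$$Y=\mathbb R^m,\quad C=\mathbb R^m_+,\quad S=X=\Big\{y\in Y:\sum_i y_i=0\Big\},\quad F(x,y)=y-x, \tag{3}$$

every point of the $(m-1)$-dimensional space $X$ is one. We therefore ask: *how large can* $\mathrm{Sh}$ *be, and is its size controlled by the number of criteria alone?*

**Definition 2.** (i) (VEP) is *convex* if $S$ is convex and each $F(x,\cdot)$ is $C$-convex on $S$.

(ii) (VEP) is *quasimonotone* if

$$\min\{\langle\lambda,F(x,y)\rangle,\langle\lambda,F(y,x)\rangle\}\le 0\quad\forall \lambda\in C^+,\ \forall x,y\in S. \tag{4}$$

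(iii) For a convex problem and $x\in S$, put

$$\eta(x)=\inf_{y\in S\setminus\{x\}}\frac{d(F(x,y),-C)}{\|y-x\|},\qquad \ell(x)=\limsup_{S\setminus\{x\}\ni y\to x}\frac{\|F(x,y)\|}{\|y-x\|}. \tag{5}$$

If $\eta(x)>0$, we call $\ell(x)/\eta(x)\in[1,+\infty]$ the *condition number* of $x$. For $1\le\kappa<\infty$, we denote by $\mathrm{Sh}_\kappa$ the set of such points with condition number at most $\kappa$.

**Remark 3.** (i) Condition (4) holds if $F$ is *monotone*, that is, if $F(x,y)+F(y,x)\in -C$ for all $x,y\in S$.

(ii) For (VOP) the question has an elementary answer. If $x$ and $y$ are sharp efficient with constant $\eta$, then $f(y)-f(x)$ is at distance at least $\eta\|y-x\|$ from $C\cup(-C)$. Thus $f$, taken modulo a line in $C\cup(-C)$, supplies $m-1$ coordinates for these solutions. A general bifunction has no such potential $f$.

Sharp efficiency goes back to Jiménez [2] and has been studied through optimality conditions [1, 3] and stability [4]. For monotone VVIs, much is known about the connected components of the solution sets; see [5] and its references. For strongly monotone Lipschitz VVIs, the solution of the scalarized problem is a Lipschitz function of the weight, and this parametrizes the solution set [6]. Without strong monotonicity the weight does not determine the solution: in (3), all solutions have the same weight.

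The closest results on size that we know are those of Anderson and Klee [7] on singular points of convex sets and of Zajíček [8] and Veselý [9] on multiplicity points of monotone operators. Applied to the normal cone, results of this kind cover $\mathrm{Sh}$, for a VVI on a closed convex set, by countably many Lipschitz surfaces when $X^*$ is separable. They give no bound on the number of surfaces. Theorem 17 below shows that, as long as $T$ is unrestricted, the assumption on $X^*$ cannot be removed.

In this paper, we first prove that a sharp efficient solution of a convex problem is a sharp minimizer of a single linear scalarization, modulo a subspace of dimension at most $m-1$ (Theorem 8). We then obtain the main result (Theorem 12): for a convex quasimonotone problem with $m\ge2$, every subset of $\mathrm{Sh}_\kappa$ of diameter $D$ lies on one Lipschitz $(m-1)$-surface with constant $c_m\kappa D$. No separability, reflexivity, compactness, or continuity in the first variable is assumed. To our knowledge, the estimate is new even for monotone VVIs in finite dimensions. Finally, we turn to VVIs, prove that the order $\kappa$ is optimal, and determine the separable spaces in which a countable covering exists without monotonicity.

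## 2. Notations and Preliminaries

We write $\mathbb B_Z$ for the closed unit ball of a normed space $Z$, and $N(S,x)$ for the normal cone of a convex set $S$. Cubes in $\mathbb R^k$ carry the maximum norm $|\cdot|_\infty$. A *Lipschitz $k$-surface with constant $L$* is the image of an $L$-Lipschitz map $g:[0,1]^k\to X$; for $k=0$ it is a point. The Hausdorff measure $\mathcal H^k$ is defined by sums of $k$th powers of diameters.

For a convex cone $H\subset Y$, the function $d(\cdot,-H)$ is sublinear, and

$$d(b,-H)=\max\{\langle\mu,b\rangle:\mu\in H^+\cap\mathbb B_{Y^*}\}. \tag{6}$$

In particular, $d(b+c,-C)\ge d(b,-C)$ for $c\in C$.

A set is *$r$-separated* if its distinct points are at distance at least $r$. In a $j$-dimensional normed space, comparison of volumes shows that an $r$-separated subset of a ball of radius $R$ has at most $(1+2R/r)^j$ points. Using a spherical shell instead of a ball, one finds that for $r\le1$ an $r$-separated subset of the unit sphere has at most $2j(1+2/r)^{j-1}$ points.

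The first proposition appears in [1, Corollary 12] for differentiable data.

**Proposition 4.** *For a convex problem, $x\in\mathrm{Sh}$ if and only if $\eta(x)>0$.*

*Proof.* For $y\in S$ and $0<t\le1$, put $y_t=x+t(y-x)$. Then

$$F(x,y_t)\in tF(x,y)-C, \tag{7}$$

so $d(F(x,y_t),-C)\le t\,d(F(x,y),-C)$. Hence (2) extends from $S\cap U$ to $S$. The converse is clear. $\square$

We also need three classical results.

**Proposition 5** (Auerbach; see [10]). *Every finite-dimensional subspace of a normed space $Z$ has a basis of unit vectors $e_i$ for which there are norm-one functionals $e_i^*\in Z^*$ with $\langle e_i^*,e_j\rangle=\delta_{ij}$.*

**Proposition 6** (Johnson, Lindenstrauss, and Schechtman [11]). *For each $k$ there is a constant $a_k$ such that every $1$-Lipschitz map from a subset of $(\mathbb R^k,|\cdot|_\infty)$ into a Banach space has an $a_k$-Lipschitz extension to $\mathbb R^k$.*

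**Proposition 7** (Stegall [12, Theorem 1]). *Let $X$ be separable, let $X^*$ be nonseparable, and let $\varepsilon>0$. There are a weak\*-continuous map $\omega\mapsto x^*_\omega$ from $\{0,1\}^{\mathbb N}$ into $\mathbb B_{X^*}$ and vectors $x_s\in(1+\varepsilon)\mathbb B_X$, indexed by finite binary words $s$, such that $|\langle x_\omega^*,x_s\rangle-1|\le\varepsilon$ if $s$ is an initial segment of $\omega$, and $|\langle x_\omega^*,x_s\rangle|\le\varepsilon$ otherwise.*

## 3. Size of the Solution Set

We begin with a statement about a single solution.

**Theorem 8** (strong Fermat rule with one multiplier). *Let (VEP) be convex and let $\hat x\in\mathrm{Sh}$. Then there are $\lambda\in C^+$ with $\|\lambda\|=1$ and a subspace $V\subset X$ with $\dim V\le m-1$ such that*

$$\langle\lambda,F(\hat x,y)\rangle\ge\frac{\eta(\hat x)}{4m^2}\,d(y-\hat x,V)\quad\forall y\in S. \tag{8}$$

*Proof.* Write $\eta=\eta(\hat x)>0$ and set

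$$G=\{(t(y-\hat x),\,tF(\hat x,y)+c): t\ge0,\ y\in S,\ c\in C\}\subset X\times Y.$$

By convexity of the problem, $G$ is a convex cone. By sharpness,

$$\eta\|v\|\le d(b,-C)\le\|b\|\quad\forall (v,b)\in G. \tag{9}$$

Let $H\supset C$ be the projection of $G$ to $Y$, and put $\rho(b)=d(b,-H)$.

*Step 1: the multiplier.* Suppose that $b=tF(\hat x,y)+c$ belongs to $-C$. Then (9) gives $t(y-\hat x)=0$, so $b=c\in C\cap(-C)=\{0\}$. Hence $H\ne Y$. Since $Y$ is finite-dimensional, the compact set $K=H^+\cap\mathbb B_{Y^*}$ contains a nonzero element.

Choose a basis $\mu_1,\dots,\mu_j$ of $\operatorname{span}K$ consisting of elements of $K$ and having the largest possible absolute determinant. By Cramer's rule, every $\mu\in K$ has coordinates in $[-1,1]$ in this basis. Put $\nu=\sum_i\mu_i$ and $\lambda=\nu/\|\nu\|$. Then $0<\|\nu\|\le m$ and $\lambda\in K\subset C^+$. Each $\mu_i$ is nonnegative on $H$, so $\langle\mu,b\rangle\le\langle\nu,b\rangle$ for $\mu\in K$ and $b\in H$. By (6),

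$$0\le\langle\lambda,b\rangle\le\rho(b)\le m\langle\lambda,b\rangle\quad\forall b\in H. \tag{10}$$

*Step 2: a seminorm.* On the linear space $L=G-G$, define the seminorm

$$q(z)=\inf\{\rho(b_1)+\rho(b_2): z=(v_1,b_1)-(v_2,b_2),\ (v_i,b_i)\in G\}.$$

We claim that

$$\eta\|v\|\le\|b\|+q(v,b),\qquad |\langle\lambda,b\rangle|\le q(v,b)\qquad\forall(v,b)\in L. \tag{11}$$

The second inequality follows from (10). For the first, take a decomposition as in the definition of $q$. Changing the sign of $(v,b)$ if necessary, assume that $\rho(b_2)\le\rho(b_1)$. For any $(v',b')\in G$, apply (9) to $(v_i+v',b_i+b')\in G$ to obtain

$$\eta\|v\|\le\eta\|v_1+v'\|+\eta\|v_2+v'\|\le\|b_1+b'\|+\|b_2+b'\|\le\|b\|+2\|b_2+b'\|.$$

The infimum of the right-hand side over $b'\in H$ is $\|b\|+2\rho(b_2)\le\|b\|+\rho(b_1)+\rho(b_2)$. This proves (11).

Choose a unit vector $e\in Y$ with $\langle\lambda,e\rangle=1$, and let $P:Y\to Y/\mathbb Re$ be the quotient map. If $Pb=0$, then $\|b\|=|\langle\lambda,b\rangle|$. Thus (11) yields

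$$\eta\|v\|\le 2q(v,b)\quad\text{whenever }(v,b)\in L\text{ and }Pb=0. \tag{12}$$

*Step 3: the subspace.* The space $Q=\{Pb:(v,b)\in L\}$ has dimension $k\le m-1$ and carries the seminorm

$$\bar q(u)=\inf\{q(v,b):(v,b)\in L,\ Pb=u\}.$$

Combine any basis of the kernel of $\bar q$ with an Auerbach basis of a complement. This gives a basis $u_1,\dots,u_k$ of $Q$ such that

$$|\alpha_i|\,\bar q(u_i)\le\bar q\Big(\sum_{j}\alpha_ju_j\Big)\quad\forall\alpha\in\mathbb R^k,\ 1\le i\le k. \tag{13}$$

For each $i$ there is a sequence $z_i^n=(v_i^n,b_i^n)\in L$ such that $Pb_i^n=u_i$, $\limsup_n q(z_i^n)\le2\bar q(u_i)$, and $v_i^n$ converges to some $v_i\in X$. Indeed, if $\bar q(u_i)>0$, take a constant sequence. If $\bar q(u_i)=0$, take $q(z_i^n)\to0$; then (12), applied to $z_i^n-z_i^{n'}$, shows that $(v_i^n)_n$ is Cauchy.

Set $V=\operatorname{span}\{v_1,\dots,v_k\}$. Let $z=(v,b)\in G$ and write $Pb=\sum_i\alpha_iu_i$. Apply (12) to $z-\sum_i\alpha_iz_i^n$ and let $n\to\infty$. Using (13), $\bar q(Pb)\le q(z)\le\rho(b)$, and (10), we get

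$$\eta\,d(v,V)\le 2q(z)+4\sum_i|\alpha_i|\bar q(u_i)\le(2+4k)\,q(z)\le 4m^2\langle\lambda,b\rangle.$$

Taking $z=(y-\hat x,F(\hat x,y))$ gives (8). $\square$

**Remark 9.** If $F(\hat x,\cdot)$ has a Fréchet derivative $A$ at $\hat x$, then differentiating (8) along segments gives

$$\frac{\eta(\hat x)}{4m^2}\,\mathbb B_{X^*}\cap V^\perp\subset A^*\lambda+N(S,\hat x).$$

In the strong Fermat rule of [1, Theorem 7], the multiplier varies with the element of the dual ball. Here one multiplier serves a whole ball of codimension at most $m-1$. Example (3) shows that $m-1$ cannot be lowered.

The subspace in Theorem 8 may vary wildly with the solution. The next two lemmas show that this does no harm. Fix $k\ge1$. We say that $E\subset X$ *fits in* $[0,s]^k$ if there is a map $\phi:E\to[0,s]^k$ such that $\|x-y\|\le|\phi(x)-\phi(y)|_\infty$ for all $x,y\in E$.

**Lemma 10.** *(i) Let $p\in\mathbb N$ and $\operatorname{diam}E\le D$. If $E$ is a union of at most $p^k$ sets, each of which fits in $[0,s]^k$, then $E$ fits in $[0,p(s+D)]^k$.*

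*(ii) Let $0<r\le1$ and let $A\subset X$ be a finite $r$-separated set with $\operatorname{diam}A\le1$. Suppose that there are subspaces $Z_x$, $x\in A$, of dimension at most $j$ such that*

$$\min\{d(y-x,Z_x),d(y-x,Z_y)\}\le r/4\quad\forall x,y\in A.$$

*Then $|A|\le2(6/r)^j$.*

*Proof.* (i) Make the sets disjoint and translate their cubes by distinct vectors of $(s+D)\{0,\dots,p-1\}^k$. Distinct cubes are then at distance at least $D$.

(ii) At least half of all ordered pairs $(x,y)$ satisfy $d(y-x,Z_x)\le r/4$. Hence, for some $x$, this holds for at least half of the points $y\in A$. For these $y$, nearest points to $y-x$ in $Z_x$ are $r/2$-separated and have norm at most $5/4$. There are at most $(1+5/r)^j\le(6/r)^j$ of them. $\square$

The following proof distinguishes configurations that span $k$ dimensions from those close to a $(k-1)$-plane. This dichotomy is familiar from quantitative Reifenberg theory; see [13]. The reduction to finite sets is a standard compactness argument, as in [14, Lemma 3.1].

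**Lemma 11.** *For every $k\ge1$ there are constants $\sigma_k\in(0,1)$ and $M_k>0$ with the following property. Let $E$ be a bounded subset of a Banach space, and let $V_x$, $x\in E$, be subspaces of dimension at most $k$ such that*

$$\min\{d(y-x,V_x),d(y-x,V_y)\}\le\sigma_k\|y-x\|\quad\forall x,y\in E. \tag{14}$$

*Then $E$ fits in $[0,M_k\operatorname{diam}E]^k$.*

*Proof.* Define successively

$$p=3\cdot24^{k-1},\qquad\delta=\frac1{4p},\qquad\Lambda=\Big(1+\frac4\delta\Big)^k,\qquad\tau=\frac1{52k\Lambda},$$

$$\sigma=\sigma_k=\frac\tau4,\qquad n_0=\big\lceil2(6/\tau)^k\big\rceil^{k+1},\qquad M=M_k=\frac{n_0(2k+1)}{2\delta}.$$

The space of maps from $E$ to a fixed cube is compact by Tychonoff's theorem, so it suffices to treat finite $E$. We use induction on $|E|$, the case $|E|\le1$ being trivial. By scaling, assume that $\operatorname{diam}E=1$.

Put $O(x)=\{y\in E:d(y-x,V_x)\le\sigma\|y-x\|\}$. By (14), for all $x,y\in E$, either $y\in O(x)$ or $x\in O(y)$. Call $x$ *thin* if there is a subspace $Z_x$ of dimension at most $k-1$ such that $d(y-x,Z_x)\le\delta/4$ for all $y\in O(x)$. Otherwise call $x$ *thick*.

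*Step 1: thin points.* By Lemma 10(ii), a maximal $\delta$-separated set of thin points has at most

$$2(6/\delta)^{k-1}=2(24p)^{k-1}\le p^k-1$$

elements. The thin points are therefore covered by at most $p^k-1$ subsets of $E$ of diameter at most $2\delta<1$. These are proper subsets, so by induction each fits in $[0,2\delta M]^k$.

*Step 2: the subspaces at thick points.* Let $A$ be a maximal $\tau$-separated subset of $E$. Lemma 10(ii), applied with the subspaces $V_x$, gives $|A|\le2(6/\tau)^k$.

Let $x$ be thick. Choose successively $y_1,\dots,y_k\in O(x)$ so that the vectors $w_i=y_i-x$ satisfy

$$d(w_i,\operatorname{span}\{w_1,\dots,w_{i-1}\})>\delta/4.$$

For $\alpha\in\mathbb R^k$, put $s_j=\|\sum_{i\le j}\alpha_iw_i\|$. Then $|\alpha_j|\le(4/\delta)s_j$ and, since $\|w_j\|\le1$, also $s_{j-1}\le(1+4/\delta)s_j$. Summing a geometric series gives

$$\sum_i|\alpha_i|\le\Lambda\Big\|\sum_i\alpha_iw_i\Big\|.$$

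Choose $v_i\in V_x$ with $\|v_i-w_i\|\le\sigma$. Since $\Lambda\sigma\le1/2$,

$$\sum_i|\alpha_i|\le2\Lambda\Big\|\sum_i\alpha_iv_i\Big\|. \tag{15}$$

In particular, $v_1,\dots,v_k$ is a basis of $V_x$.

Take points $x',y_1',\dots,y_k'\in A$ within distance $\tau$ of $x,y_1,\dots,y_k$, respectively, and put $W_x=\operatorname{span}\{y_i'-x':1\le i\le k\}$. There are at most $n_0$ possibilities for $W_x$. Since $\|v_i-(y_i'-x')\|\le3\tau$, inequality (15) gives $d(v,W_x)\le6\Lambda\tau\|v\|$ for all $v\in V_x$. Hence, for $y\in O(x)$,

$$d(y-x,W_x)\le\big(\sigma+6\Lambda\tau(1+\sigma)\big)\|y-x\|\le13\Lambda\tau\|y-x\|=\frac{\|y-x\|}{4k}. \tag{16}$$

*Step 3: thick points.* Group the thick points according to $W_x$, and consider the group belonging to a subspace $W$. Let $\psi:X\to\mathbb R^k$ consist of the Auerbach functionals of $W$, completed by zeros if necessary. Then $|\psi z|_\infty\le\|z\|$ on $X$ and $|\psi w|_\infty\ge\|w\|/k$ on $W$.

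Let $z$ be the difference of two points of the group. Applying (16) at one of these points, we find $w\in W$ with $\|z-w\|\le\|z\|/(4k)$. Therefore

$$|\psi z|_\infty\ge\frac{3\|z\|}{4k}-\frac{\|z\|}{4k}=\frac{\|z\|}{2k}.$$

A translate of $2k\psi$ now shows that the group fits in $[0,2k]^k$. By Lemma 10(i), the set of all thick points fits in $[0,n_0(2k+1)]^k=[0,2\delta M]^k$.

Thus $E$ is a union of at most $p^k$ sets, each fitting in $[0,2\delta M]^k$. Since $p(2\delta M+1)\le4p\delta M=M$, Lemma 10(i) completes the induction. $\square$

We can now prove the main result.

**Theorem 12.** *For every $m\ge2$ there is a constant $c_m$, depending only on $m$, with the following property. Let (VEP) be convex and quasimonotone, let $\kappa\ge1$, and let $E\subset\mathrm{Sh}_\kappa$ have finite diameter $D$. Then $E$ is contained in a single Lipschitz $(m-1)$-surface with constant $c_m\kappa D$.*

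*Proof.* Put $k=m-1$ and $\varepsilon=\sigma_k/(4m^2\kappa)$. For each $x\in E$, let $\lambda_x$ and $V_x$ be given by Theorem 8. Let $\Gamma$ be a maximal $\varepsilon$-separated set of unit vectors of $C^+$. Then $|\Gamma|\le2m(1+2/\varepsilon)^k$, and $E$ is the union of the sets

$$E_\lambda=\{x\in E:\|\lambda_x-\lambda\|\le\varepsilon\},\qquad\lambda\in\Gamma.$$

We check that each $E_\lambda$ satisfies (14). Let $x,y\in E_\lambda$ be distinct. By (4), after interchanging them if necessary, $\langle\lambda,F(x,y)\rangle\le0$. By (7), the points $y_t=x+t(y-x)$, $0<t\le1$, also satisfy $\langle\lambda,F(x,y_t)\rangle\le0$. Hence (8) gives

$$\frac{\eta(x)}{4m^2}\,t\,d(y-x,V_x)\le\langle\lambda_x,F(x,y_t)\rangle\le\langle\lambda_x-\lambda,F(x,y_t)\rangle\le\varepsilon\|F(x,y_t)\|.$$

Dividing by $t$ and letting $t\downarrow0$, we obtain

$$d(y-x,V_x)\le4m^2\varepsilon\,\frac{\ell(x)}{\eta(x)}\,\|y-x\|\le\sigma_k\|y-x\|.$$

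By Lemma 11, each $E_\lambda$ fits in $[0,M_kD]^k$. Put $p=\lceil(2m)^{1/k}(1+2/\varepsilon)\rceil$. Then $|\Gamma|\le p^k$ and $p\le c_m'\kappa$, where $c_m'$ depends only on $m$. By Lemma 10(i), $E$ fits in $[0,s]^k$ with $s=p(M_k+1)D$.

The corresponding map $\phi$ is injective and has a $1$-Lipschitz inverse. Extend this inverse by Proposition 6 and rescale the cube. The resulting surface contains $E$ and has constant $a_ks\le a_kc_m'(M_k+1)\kappa D$. $\square$

**Corollary 13.** *Let $m\ge2$ and let (VEP) be convex and quasimonotone.*

*(i) Every set $E\subset\mathrm{Sh}_\kappa$ of finite diameter $D$ is relatively compact in norm and satisfies $\mathcal H^{m-1}(E)\le(c_m\kappa D)^{m-1}$. Its $r$-separated subsets have at most $(1+c_m\kappa D/r)^{m-1}$ points.*

*(ii) If $\ell(x)<\infty$ for every $x\in\mathrm{Sh}$, then $\mathrm{Sh}$ is covered by countably many Lipschitz $(m-1)$-surfaces. In particular, it is separable and has Hausdorff dimension at most $m-1$.*

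*Proof.* Part (i) follows from Theorem 12 and the corresponding properties of the cube. For (ii), Proposition 4 gives $\mathrm{Sh}=\bigcup_n(\mathrm{Sh}_n\cap n\mathbb B_X)$. $\square$

The hypothesis in (ii) holds whenever each $F(x,\cdot)$ is Fréchet differentiable at $x$, as in [1], or Lipschitz near $x$.

**Remark 14.** None of the three hypotheses in Corollary 13(ii) can be omitted. Let $Y=\mathbb R^2$ with the Euclidean norm $|\cdot|$, and let $C=\mathbb R^2_+$.

(i) The problem $F(x,y)=\|x-y\|(1,1)$ on $S=X$ is convex and has $\ell=\sqrt2$, but $\mathrm{Sh}=X$.

(ii) Fix a linear order on $S=X$, and put $F(x,y)=\pm\|x-y\|(1,-1)$ according as $x$ precedes or follows $y$. This bifunction is monotone and $|F(x,y)|=\sqrt2\|x-y\|$, but again $\mathrm{Sh}=X$.

(iii) Let $I$ be the set of unit vectors of $C$, and let $S$ be the convex hull of the coordinate vectors $e_\mu$ of $\ell_1(I)$. Put

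$$F(x,y)=\sum_{\mu\ne\nu}x_\mu y_\nu\,\frac{\mu-\nu}{|\mu-\nu|^2}.$$

The problem is convex and monotone. Since $\langle\mu,\mu-\nu\rangle=|\mu-\nu|^2/2$, we have $\langle\mu,F(e_\mu,y)\rangle=\|y-e_\mu\|/4$ for $y\in S$. Thus every $e_\mu$ is sharp efficient, and $\mathrm{Sh}$ is not separable.

## 4. Applications

We now specialize to vector variational inequalities. The mapping $T:S\to\mathbb L(X,Y)$ is *monotone* if $\langle T(x)-T(y),x-y\rangle\in C$ for all $x,y\in S$.

**Theorem 15.** *Let $m\ge2$, let $S$ be convex, and let $T$ be monotone.*

*(i) The sharp efficient solutions of (VVI) are covered by countably many Lipschitz $(m-1)$-surfaces.*

*(ii) Let $0<\eta\le L$ and $R>0$. The points $x\in S\cap R\,\mathbb B_X$ with $\|T(x)\|\le L$ and $\eta(x)\ge\eta$ lie on one Lipschitz $(m-1)$-surface with constant $2c_mLR/\eta$.*

*Proof.* The bifunction $F(x,y)=\langle T(x),y-x\rangle$ is monotone and affine in $y$, and $\ell(x)\le\|T(x)\|$. Apply Corollary 13 and Theorem 12. $\square$

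For closed convex $S$, [1, Theorem 14] identifies the set in (i) with $\{x\in S:T(x)^*(C^+)+N(S,x)=X^*\}$.

Example (3) shows that the dimension $m-1$ is optimal. The order of the Lipschitz constant is optimal too, already for skew-symmetric linear mappings.

**Theorem 16.** *Let $X$ be any infinite-dimensional Banach space, let $Y=\mathbb R^m$ be Euclidean with $m\ge2$, and let $C=\mathbb R^m_+$. For every $\kappa\ge4\sqrt m$ there are a simplex $S\subset\mathbb B_X$ and a bounded linear monotone mapping $T$ such that every Lipschitz $(m-1)$-surface containing $\mathrm{Sh}_\kappa$ has constant at least $\kappa/(8\sqrt m)$.*

*Proof.* Put $\delta=4/\kappa$, $h=\lfloor\kappa/(4\sqrt m)\rfloor\ge1$, and $n=(h+1)^{m-1}$. Let $\mu_1,\dots,\mu_n$ be the unit vectors of $\mathbb R^m_+$ whose first $m-1$ coordinates belong to $\{0,\delta,\dots,h\delta\}$. They exist because $h\delta\le1/\sqrt m$, and they are $\delta$-separated.

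Set $u_{ii}=0$ and $u_{ij}=(\mu_i-\mu_j)/|\mu_i-\mu_j|$ for $i\ne j$. Then

$$u_{ji}=-u_{ij},\qquad\langle\mu_i,u_{ij}\rangle=\tfrac12|\mu_i-\mu_j|\ge\delta/2\quad(i\ne j).$$

Take an Auerbach system $(e_i,e_i^*)_{i\le n}$ in $X$, and define

$$S=\operatorname{conv}\{e_1,\dots,e_n\},\qquad\langle T(x),v\rangle=\sum_{i,j}\langle e_i^*,x\rangle\langle e_j^*,v\rangle\,u_{ij}.$$

Since $\langle T(v),v\rangle=0$ for all $v$, the linear mapping $T$ is monotone.

Let $y=\sum_jt_je_j\in S$ and $s=1-t_i$. Then $s\le\|y-e_i\|\le2s$ and $F(e_i,y)=\sum_{j\ne i}t_ju_{ij}$. Consequently,

$$|F(e_i,y)|\le\|y-e_i\|,\qquad d(F(e_i,y),-C)\ge\langle\mu_i,F(e_i,y)\rangle\ge\frac{\delta s}2\ge\frac{\|y-e_i\|}\kappa.$$

Thus the $n$ vertices belong to $\mathrm{Sh}_\kappa$, and they are $1$-separated. A Lipschitz $(m-1)$-surface with constant $L$ contains at most $(1+L)^{m-1}$ points of a $1$-separated set. Hence $L\ge h\ge\kappa/(8\sqrt m)$. $\square$

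Finally, we determine when the space itself can take over the role of monotonicity. Part (i) below uses the decomposition method of Zajíček [8], and part (ii) is its converse.

**Theorem 17.** *Let $X$ be separable and $m\ge1$.*

*(i) Suppose that $X^*$ is separable. Let $S$ be arbitrary, and suppose that for each $x\in S$ there is $A_x\in\mathbb L(X,Y)$ with $F(x,y)=A_x(y-x)+o(\|y-x\|)$ as $y\to x$ in $S$. Then $\mathrm{Sh}$ is covered by countably many Lipschitz $(m-1)$-surfaces. This applies to every (VVI).*

*(ii) Suppose that $X^*$ is not separable. Then there are a compact convex set $S$ and a bounded mapping $T:S\to\mathbb L(X,Y)$, with $\langle T(\cdot),v\rangle$ continuous for every $v\in X$, such that the set of sharp efficient solutions of (VVI) has infinite Hausdorff dimension.*

*Proof.* Fix $c\in C\setminus\{0\}$.

(i) Let $(B_n)$ be a dense sequence in $\mathbb L(X,Y)$. Every $x\in\mathrm{Sh}$ belongs to one of the sets

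$$E_{n,j}=\{x\in S: d(B_n(y-x),-C)\ge\|y-x\|/j\ \text{ for all }y\in S\text{ with }\|y-x\|\le1/j\}.$$

Split $E_{n,j}$ into countably many sets $E$ of diameter at most $1/j$. For $x,y\in E$, the vector $B_n(y-x)$ is at distance at least $\|y-x\|/j$ from both $-C$ and $C$, and hence from $\mathbb Rc$. So the map $x\mapsto B_nx+\mathbb Rc$ on $E$ has a Lipschitz inverse, defined on a bounded subset of the $(m-1)$-dimensional space $Y/\mathbb Rc$. For $m=1$, this means that $E$ has at most one point. For $m\ge2$, apply Proposition 6.

(ii) Apply Proposition 7 with $\varepsilon=1/10$. Write $\omega|n$ for the first $n$ digits of $\omega$, and set

$$\gamma(\omega)=-\sum_{i\ge1}2^{-i}x_{\omega|i^2}.$$

For $\omega\ne\omega'$, let $j$ be the least index with $\omega|j^2\ne\omega'|j^2$. Then

$$\gamma(\omega')-\gamma(\omega)=\sum_{i\ge j}2^{-i}\big(x_{\omega|i^2}-x_{\omega'|i^2}\big),$$

and therefore

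$$\tfrac{8}{10}\,2^{1-j}\le\langle x_\omega^*,\gamma(\omega')-\gamma(\omega)\rangle\le\|\gamma(\omega')-\gamma(\omega)\|\le\tfrac{22}{10}\,2^{1-j}. \tag{17}$$

Thus $\gamma$ is a homeomorphism onto a compact set $E$, whose closed convex hull $S$ is compact as well. By (17),

$$\langle x_\omega^*,y-\gamma(\omega)\rangle\ge\tfrac13\|y-\gamma(\omega)\| \tag{18}$$

for all $y\in E$. The points $y$ satisfying (18) form a closed convex set, so (18) holds on $S$.

By Dugundji's extension theorem [15], the map $\gamma(\omega)\mapsto x_\omega^*$ extends to a weak\*-continuous map $\theta:S\to\mathbb B_{X^*}$. Put $\langle T(x),v\rangle=\langle\theta(x),v\rangle c$. Since $d(c,-C)>0$, inequality (18) shows that every point of $E$ is a sharp efficient solution.

Transport the fair coin-tossing measure to $E$ by $\gamma$. By (17), if a subset of $E$ has diameter at most $2^{-j}$, then the corresponding sequences share their first $j^2$ digits. Its measure is therefore at most $2^{-j^2}$. For each $s>0$, this bounds the measure of a set by a constant times the $s$th power of its diameter. Hence $\mathcal H^s(E)>0$ for every $s>0$. $\square$

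## References

[1] S.-H. Li, Q. Wang, S. Xu, and J.-X. Wang, "Sharp efficiency for vector equilibrium problems on Banach spaces," *Abstract and Applied Analysis*, vol. 2013, Article ID 128178, 2013.

[2] B. Jiménez, "Strict efficiency in vector optimization," *Journal of Mathematical Analysis and Applications*, vol. 265, pp. 264–284, 2002.

[3] X. Y. Zheng, X. M. Yang, and K. L. Teo, "Sharp minima for multiobjective optimization in Banach spaces," *Set-Valued Analysis*, vol. 14, pp. 327–345, 2006.

[4] E. M. Bednarczuk, "Strong pseudomonotonicity, sharp efficiency and stability for parametric vector equilibria," *ESAIM: Proceedings*, vol. 17, pp. 9–18, 2007.

[5] V. T. Hieu, "Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities," arXiv:1804.01078, 2018.

[6] G. M. Lee, D. S. Kim, B. S. Lee, and N. D. Yen, "Vector variational inequality as a tool for studying vector optimization problems," *Nonlinear Analysis*, vol. 34, pp. 745–765, 1998.

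[7] R. D. Anderson and V. L. Klee, "Convex functions and upper semi-continuous collections," *Duke Mathematical Journal*, vol. 19, pp. 349–357, 1952.

[8] L. Zajíček, "On the points of multiplicity of monotone operators," *Commentationes Mathematicae Universitatis Carolinae*, vol. 19, pp. 179–189, 1978.

[9] L. Veselý, "On the multiplicity points of monotone operators on separable Banach spaces," *Commentationes Mathematicae Universitatis Carolinae*, vol. 27, pp. 551–570, 1986.

[10] J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, Germany, 1977.

[11] W. B. Johnson, J. Lindenstrauss, and G. Schechtman, "Extensions of Lipschitz maps into Banach spaces," *Israel Journal of Mathematics*, vol. 54, pp. 129–138, 1986.

[12] C. Stegall, "The Radon-Nikodym property in conjugate Banach spaces," *Transactions of the American Mathematical Society*, vol. 206, pp. 213–223, 1975.

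[13] N. Edelen, A. Naber, and D. Valtorta, "Effective Reifenberg theorems in Hilbert and Banach spaces," arXiv:1806.01250, 2018.

[14] R. Balka and T. Keleti, "Lipschitz images and dimensions," arXiv:2308.02639, 2023.

[15] J. Dugundji, "An extension of Tietze's theorem," *Pacific Journal of Mathematics*, vol. 1, pp. 353–367, 1951.
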